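# The Regret Curves of Thompson Sampling with Infinite Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the covering-number regret bound of Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [1] can be improved. For Lipschitz bandits on $[0,1]^k$ with compressed information ratio at most $\Gamma$, that bound has order $\sqrt{\Gamma kT\log T}$. We show that even its leading constant is sharp: one fixed problem forces every policy to match it, within any prescribed factor below one, at infinitely many horizons. However, no problem attains this order on more than $O(\log\log T)$ dyadic time scales up to $T$. More generally, one integral inequality characterizes, up to constants, the possible regret curves above the square-root rate. We prove a corresponding characterization for linear bandits.

**Index Terms:** Thompson Sampling, information ratio, metric entropy, lower bounds, linear bandits.

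## I. Introduction

In a bandit problem, an agent repeatedly chooses an action and observes a noisy reward from an unknown environment. Its regret is the reward it loses by not knowing the best action. Thompson Sampling (TS) [2] draws each action from the posterior law of the best one. Since TS does not use the horizon, each Bayesian problem gives it a whole *regret curve*.

Russo and Van Roy [3] bounded this curve through the information ratio and the entropy of the optimal action. Dong and Van Roy [4] replaced that entropy by the entropy of a quantized parameter. Gouverneur et al. [1] quantized the action instead, and obtained a bound in terms of the covering numbers of an infinite action space. The quantization must become finer as the horizon grows, which costs a factor $\sqrt{\log T}$.

Earlier results do not decide whether this cost is real. On full-dimensional action sets, linear bandits have a lower bound of order $d\sqrt T$ [5], [6]. Wang [7] matches it without a logarithm, and [8] states such a bound for a variant of TS under an assumption on the reward process. The logarithmic lower bound of [9] uses changing action sets. The closest constructions to ours are the multiscale instances of Kleinberg, Slivkins and Upfal [10], which are hard at infinitely many horizons but do not control the information ratio.

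In this work, we show that the actual constraint on a regret curve $g$ is
$$\int_0^T\Big(\frac{g(t)}{t}\Big)^2dt\ \lesssim\ \Gamma k\log\frac{eT}{g(T)}\qquad\text{for all }T\ge1 .$$
Replacing the integrand by its smallest value recovers the order of the bound in [1]. Every regular curve that satisfies the constraint is, up to constants, both the regret of TS and the optimal regret of a single problem (Theorem 2). At selected horizons, the bound of [1] is sharp including its constant (Theorem 3). For linear bandits, $d$ takes the place of $\Gamma$, and the only additional constraint is $g(T)\lesssim d\sqrt T$ (Theorem 4).

## II. Preliminaries

### A. General Notation

Logarithms are natural. Entropy and mutual information are written $\mathrm H$ and $\mathrm I$. The letters $c,C$ denote positive universal constants that may change between lines, and $C_\alpha$ depends only on $\alpha$. We write $a\asymp b$ if $cb\le a\le Cb$.

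### B. Problem setup

A problem consists of a compact action space $\mathcal A$, a prior for a parameter $\Theta\in\mathcal O$, and rewards $R(a)$ with conditional mean $f(a,\Theta)$. The optimal action is $A^\star=\pi_\star(\Theta)$. At round $t$, the agent uses its history $H^t$ to choose $A_t$ and receives $R_t$. Its Bayesian regret is $\mathbb E\sum_{t\le T}[f(A^\star,\Theta)-f(A_t,\Theta)]$.

Let $\mathrm{Reg}^\star(T)$ be the infimum of this regret over all policies, including those that know $T$ and the prior.

### C. Thompson Sampling algorithm

TS draws $\hat\Theta_t$ from the posterior and plays $\pi_\star(\hat\Theta_t)$. We denote its Bayesian regret by $\mathrm{Reg}(T)$, so that $\mathrm{Reg}^\star\le\mathrm{Reg}$.

### D. Notations Specific to Bandit Problems

A subscript $t$ on $\mathbb E$ or $\mathrm I$ means that it is computed under the posterior given $H^t$.

All our examples have independent additive Gaussian noise of variance $\sigma^2$. Suppose that $f(a,\Theta)$ lies in an interval of length $2r$, and put $\nu^2=\sigma^2+r^2$. For every function $W$ of $\Theta$,
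$$\frac{\operatorname{Var}(\mathbb E[f(a,\Theta)\mid W])}{2\nu^2}\le \mathrm I(W;R(a))\le\frac{r^2}{2\sigma^2}.\tag{1}$$
The left inequality follows from the Donsker–Varadhan formula, because $R(a)$ is $\nu^2$-sub-Gaussian. The right one follows by comparison with the Gaussian centered at the midpoint of the interval.

## III. Information ratio and Compressed TS

Call a finite partition of $\mathcal A$ an *$\varepsilon$-partition* if, for each $\theta$, all actions in the cell of $\pi_\star(\theta)$ are $\varepsilon$-optimal for $\theta$. Let $W$ be the cell of $A^\star$, and let $\hat W_t$ be an independent posterior copy of $W$.

Compressed TS gives each cell $w$ a random representative $\phi_t(w)\in w\cap\pi_\star(\mathcal O)$, drawn independently of $(\Theta,\hat W_t)$ given $H^t$. With $\tilde A_t=\phi_t(\hat W_t)$, set
$$\tilde r_t=\mathbb E_t[f(\phi_t(W),\Theta)-f(\tilde A_t,\Theta)],\quad \tilde I_t=\mathrm I_t(W;\tilde A_t,R(\tilde A_t)),\quad \tilde\Gamma_t=\tilde r_t^2/\tilde I_t,$$
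where $0/0=0$. As in [1, Proposition 2], the representatives must satisfy
$$\mathbb E_t[f(A^\star,\Theta)-f(A_t,\Theta)]\le\varepsilon+\tilde r_t,\qquad \tilde I_t\le \mathrm I_t(W;A_t,R_t).\tag{2}$$
Sampling $\phi_t(w)$ from the posterior of $A^\star$ given $W=w$ is one valid choice. Our ratio bounds hold for every choice, including the two-point representatives of [1].

Theorem 1 of [1] states that if
$$\sum_{t\le T}\mathbb E\tilde\Gamma_t\le\Gamma T,\tag{3}$$
then $\mathrm{Reg}(T)\le\sqrt{\Gamma T\,\mathrm H(W)}+\varepsilon T$. Corollary 1 of [1] applies this to the cells of a minimal net.

Take $\mathcal A=[0,1]^k$ with the sup norm and $1$-Lipschitz mean rewards. The half-open dyadic cubes of side $2^{-j}$ are the cells of a minimal net, and they form a $2^{-j}$-partition. The bound becomes
$$\mathrm{Reg}(T)\le U(T,j):=\sqrt{\Gamma Tkj\log2}+2^{-j}T.\tag{4}$$
Let $\mathcal P(k,\Gamma)$ be the class of such problems in which every dyadic partition has representatives satisfying (2) and (3) for all $T$.

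## IV. Main Results

We first show that all horizons draw on the same supply of entropy. The proof combines the chain-rule argument of [1], [3] with the classical proof of Hardy's inequality [11].

**Theorem 1.** *If an $\varepsilon$-partition satisfies (2) and (3) for all $T$, then*
$$\sum_{T\ge1}\Big(\frac{\mathrm{Reg}(T)}T-\varepsilon\Big)_+^2\le4\Gamma\,\mathrm H(W).$$

*Proof.* Put $\bar\Gamma_t=\mathbb E\tilde\Gamma_t$ and $i_t=\mathbb E\tilde I_t$. By (2) and the chain rule, $\sum_t i_t\le \mathrm H(W)$. By (2) and Cauchy–Schwarz, $\mathrm{Reg}(T)-\varepsilon T\le\sum_{t\le T}(\bar\Gamma_ti_t)^{1/2}$.

Let $w_t=\sqrt{t-1/2}$. Summation by parts in (3) gives $\sum_{t\le T}\bar\Gamma_t/w_t\le\Gamma\sum_{t\le T}1/w_t\le2\Gamma\sqrt T$. Hence
$$(\mathrm{Reg}(T)-\varepsilon T)_+^2\le2\Gamma\sqrt T\sum_{t\le T}w_ti_t.$$
Divide by $T^2$, sum over $T$, and use $\sum_{T\ge t}T^{-3/2}\le2/w_t$. ∎

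For $\tau\ge1$, call $g:(0,\infty)\to(0,\infty)$ *$\tau$-regular* if $g$ is nondecreasing, $g(t)/t$ is nonincreasing, and $\min\{t,\sqrt{\tau t}\}\le g(t)\le t$. Such a function is continuous. Say that $g$ *has budget $\lambda$* if
$$\int_0^T(g(t)/t)^2\,dt\le\lambda\log(eT/g(T))\qquad\text{for all }T\ge1.\tag{5}$$

**Theorem 2.** *Let $\Gamma\ge1$, $0<\alpha\le1\le\beta$, and let $g$ be $\Gamma$-regular.*

*(a) If a problem in $\mathcal P(k,\Gamma)$ has $\mathrm{Reg}(T)\ge\alpha g(T)$ for all $T$, then $g$ has budget $C_\alpha\Gamma k$.*

*(b) If $g$ has budget $\beta\Gamma k$, then some problem in $\mathcal P(k,\Gamma)$ with Gaussian noise satisfies*
$$c\beta^{-1}g(T)\le\mathrm{Reg}^\star(T)\le\mathrm{Reg}(T)\le Cg(T)\qquad\text{for all }T.$$

The proof uses three propositions. The first is the discretization of quasi-concave functions familiar from interpolation theory [12].

**Proposition 1.** *Let $g$ be $\tau$-regular with budget $\lambda$. There are $t_1<t_2<\cdots$ such that $\Delta_n=g(t_n)/t_n$ and $u_n=g(t_n)^2/t_n$ satisfy*
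$$\Delta_1=1,\quad\Delta_{n+1}\le\Delta_n/64,\quad u_n\ge\tau,\quad\sum_{i\le n}u_i\le2\lambda\log(e/\Delta_n).$$
*Moreover, the functions $g_n(T)=\min\{T\Delta_n,u_n/\Delta_n\}$ satisfy $\max_ng_n\ge g/64$ and $\sum_ng_n\le3g$.*

*Proof.* We have $g(t)\to\infty$, and (5) forces $g(t)/t\to0$. Set $t_1=\tau$. Let $t_{n+1}$ be the least $t$ with both $g(t)\ge64g(t_n)$ and $g(t)/t\le\Delta_n/64$. One of these holds with equality.

The intervals $[t_i/2,t_i]$ are disjoint, and the $i$th contributes at least $u_i/2$ to the integral in (5). This bounds $\sum_{i\le n}u_i$.

Let $t_n\le T\le t_{n+1}$. Depending on which equality holds, $g(T)\le64g_n(T)$ or $g(T)\le64g_{n+1}(T)$. The two geometrically dominated sums $\sum_{i\le n}g(t_i)$ and $\sum_{i>n}T\Delta_i$ are each at most $\frac{64}{63}g(T)$. For $T\le t_1$, both claims follow from $g(T)=T$. ∎

Our parameters will be sequences $\Theta=(J_1,J_2,\dots)$, where $J_n$ takes $K_n$ values. Let $e_{t,n}$ be the probability that the TS sample $\hat\Theta_t$ first differs from $\Theta$ in position $n$.

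**Proposition 2.** *Suppose that (1) holds with a common $\nu$ for all actions in $\pi_\star(\mathcal O)$. Suppose also that, for every law of $\Theta$ under which $J_1,\dots,J_{n-1}$ are constant, an independent copy $\Theta'$ satisfies*
$$\mathbb E_{\Theta'}\operatorname{Var}_{J_n}\big(\mathbb E[f(\pi_\star(\Theta'),\Theta)\mid\Theta',J_n]\big)\ge\kappa\,\mathbb P(J'_n\ne J_n).\tag{6}$$
*Then $\sum_te_{t,n}\le2\nu^2\log(K_n)/\kappa$.*

*Proof.* Fix $H^t$. Let $p_w$ be the posterior probability that $J_{<n}=w$. Let $\omega_w$ be the probability that two independent posterior samples, conditioned on this prefix, differ in position $n$.

Independently of $\Theta$, TS samples from this conditioned law with probability $p_w$. Therefore (1) and (6) give
$$\mathrm I_t(J_n;A_t,R_t\mid J_{<n})\ge\frac{\kappa}{2\nu^2}\sum_wp_w^2\omega_w.$$
The last sum has expectation $e_{t,n}$. By the chain rule, the expectations of the left side sum to at most $\log K_n$. ∎

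We now construct the Lipschitz problems. They combine the nested instances of [10] with the comparison feedback of noisy binary search [13].

Fix $0<\gamma\le1/4$, $\sigma>0$, positive integers $m_n$, integers $0=b_0<b_1<\cdots$, and heights $\delta_n>0$ such that
$$b_n-b_{n-1}\ge\lceil m_n/k\rceil+1,\qquad\delta_n\le2^{-b_n}/3,\qquad\delta_{n+1}\le\delta_n/5.\tag{7}$$
The *blocks* $J_n\in\{0,1\}^{m_n}$ are independent and uniform.

View a point of $[0,1]^k$ as an array whose $i$th row holds the $i$th binary digits of its coordinates. Write $J_n$, row by row, in the $\lceil m_n/k\rceil$ rows just before row $b_n$, and set all other digits to zero. This identifies the sequences with a compact set $\mathcal O\subset[0,1]^k$. Each dyadic partition divides $\mathcal O$ according to a prefix of fixed length of the bit string $J_1J_2\cdots$.

For distinct $a,\theta\in\mathcal O$, let $n(a,\theta)$ be their first differing block. The zero rows ensure that $\|a-\theta\|\ge2^{-b_{n(a,\theta)}}$.

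Choose a tournament $\chi_n$ on $\{0,1\}^{m_n}$, that is, an antisymmetric function with values $\pm1$ off the diagonal. The *lexicographic* tournament compares strings in dictionary order. Set $\ell(\theta,\theta)=0$ and
$$\ell(a,\theta)=\delta_n\big(1+\gamma\chi_n(a_n,\theta_n)\big),\qquad n=n(a,\theta),$$
where $a_n,\theta_n$ denote blocks. For $x\in[0,1]^k$, let $\bar x$ be a measurably chosen nearest point of $\mathcal O$, and define
$$f(x,\theta)=-\max\{\ell(\bar x,\theta),\|x-\bar x\|\}.$$
The noise has variance $\sigma^2$. For actions in $\mathcal O$, (1) holds with $\nu^2=\sigma^2+\delta_1^2$.

**Proposition 3.** *This problem has the following properties.*

1. *The function $f(\cdot,\theta)$ is $1$-Lipschitz, and its unique maximizer is $\theta$.*
2. *For every history, $\tilde\Gamma_t\le3(1+\gamma)^2\nu^2/\gamma^2$ for each partition by a prefix of whole blocks. With lexicographic tournaments, this holds for every dyadic partition.*
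3. $\sum_te_{t,n}\le3\nu^2m_n/(\gamma^2\delta_n^2)$ *for all $n$.*
4. $\mathrm{Reg}^\star(T)\ge\frac3{16}\delta_n\min\{T,\sigma^2m_n/(2\delta_n^2)\}$ *for all $n,T$.*

*Proof.* 1) We have $\|x-\bar x\|\le\|y-\bar y\|+\|x-y\|$. Suppose that $\ell(\bar x,\theta)\ne\ell(\bar y,\theta)$. Then both points agree with $\theta$ before block $n=n(\bar x,\bar y)$, so
$$\ell(\bar x,\theta)\le\tfrac54\delta_n\le\tfrac12\|\bar x-\bar y\|\le\|y-\bar y\|+\|x-y\|.$$
Whether or not the two losses are equal, it follows that $-f(x,\theta)\le-f(y,\theta)+\|x-y\|$. Also, $f(x,\theta)=0$ only when $x=\theta$.

2) For cells $x,z$ of positive posterior mass, put
$$M(x,z)=\mathbb E_t[\ell(\phi_t(x),\Theta)\mid W=z],\qquad G(x,z)=M(x,z)-M(x,x).$$
Under either assumption on the partition, $\ell$ is constant on $x\times z$ when $x\ne z$. Let $X,Y,Z$ be independent posterior cells, and let $V=\mathbb E_X\operatorname{Var}_ZM(X,Z)$. By (1) and Jensen's inequality,
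$$\tilde I_t\ge\frac V{2\nu^2},\qquad\tilde r_t^2=(\mathbb EG(X,Z))^2\le\mathbb E[G(X,Z)G(Y,Z)].\tag{8}$$
Define
$$S(x,y,z)=(M(x,y)-M(x,z))^2+(M(y,x)-M(y,z))^2+(M(z,x)-M(z,y))^2,$$
so that $\mathbb ES(X,Y,Z)=6V$.

Suppose that $x,y,z$ are distinct, and let $n$ be the first block on which they do not all agree. We claim that
$$S(x,y,z)\ge4\gamma^2\delta_n^2.\tag{9}$$
If they differ pairwise in block $n$, one of them wins one comparison and loses the other. Its term in $S$ equals $4\gamma^2\delta_n^2$. Otherwise two of them, say $x$ and $y$, share all of block $n$, and
$$M(x,z)-M(x,y)\ge(1-\gamma)\delta_n-(1+\gamma)\delta_{n+1}\ge2\gamma\delta_n.$$
This proves (9). For prefixes of whole blocks, the same argument proves (9) whenever the three cells are not all equal.

Next, every triple satisfies
$$G(x,z)G(y,z)\le\frac{(1+\gamma)^2}{4\gamma^2}S(x,y,z).$$
Indeed, the left side vanishes if $z\in\{x,y\}$, and it equals $S/2$ if $x=y$. For distinct cells, all relevant entries of $M$ lie in $[0,(1+\gamma)\delta_n]$, so (9) applies. Taking expectations and using (8) proves the ratio bound.

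3) Consider a law as in Proposition 2. Partition by the first $n$ blocks, and draw representatives from the conditional laws. By Jensen's inequality, the left side of (6) is at least $V$. By (9), $V\ge\frac23\gamma^2\delta_n^2\,\mathbb P(X\ne Z)$. Apply Proposition 2.

4) Reveal all blocks except $J_n$. As $J_n$ varies, the mean of any action stays in an interval of length $\frac54\delta_n$. By (1), each round gives at most $\delta_n^2/(4\sigma^2)$ nats about $J_n$.

By Fano's inequality, guessing $J_n$ with probability at least $3/4$ requires at least
$$m_n\log2-h(1/4)-\tfrac14\log(2^{m_n}-1)\ge m_n/8$$
nats, where $h$ is the binary entropy. Thus, while $t-1<\sigma^2m_n/(2\delta_n^2)$, block $n$ of $\bar A_t$ is wrong with probability at least $1/4$. Each such error costs at least $\frac34\delta_n$. ∎

We can now prove the characterization.

*Proof of Theorem 2.* (a) Given $T\ge1$, choose $j$ with $\alpha g(T)/(4T)<2^{-j}\le\alpha g(T)/(2T)$. For integers $t\le T$, we have $\mathrm{Reg}(t)/t-2^{-j}\ge\alpha g(t)/(2t)$. Since $g(1)=1$, Theorem 1 gives
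$$\int_0^T\frac{g(t)^2}{t^2}dt\le2\sum_{t\le T}\frac{g(t)^2}{t^2}\le\frac{32\Gamma k}{\alpha^2}\log\frac{4T}{\alpha g(T)}.$$

(b) Apply Proposition 1. Use lexicographic tournaments and
$$\gamma=\tfrac14,\quad\sigma^2=\frac\Gamma{150},\quad m_n=\Big\lceil\frac{u_n}{4\beta\Gamma}\Big\rceil,\quad b_n-b_{n-1}=\lceil m_n/k\rceil+1,\quad\delta_n=\frac{\Delta_n}{21}.$$
Then $b_n\le2n+\frac12\log(e/\Delta_n)$. Since $\sqrt{\Delta_n}\le4^{1-n}$, we get $2^{-b_n}\ge4^{-n}\sqrt{\Delta_n/e}\ge\Delta_n/7$, so (7) holds.

The ratio is at most $75(\Gamma/150+1/441)\le\Gamma$, so the problem belongs to $\mathcal P(k,\Gamma)$. Moreover, $u_n/(4\beta)\le\Gamma m_n\le2u_n$. Parts 3 and 4 of Proposition 3 therefore give
$$\mathrm{Reg}(T)\le\sum_n\tfrac54\delta_n\min\Big\{T,\sum_te_{t,n}\Big\}\le C\sum_ng_n(T),\qquad\mathrm{Reg}^\star(T)\ge\frac c\beta\max_ng_n(T).$$
Proposition 1 completes the proof. ∎

**Corollary 1.** *Fix $k$ and $\Gamma\ge1$.*

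*(a) Every problem in $\mathcal P(k,\Gamma)$ has $\liminf_T\mathrm{Reg}(T)/\sqrt T\le\sqrt{2\Gamma k}$. Some problem in the class has $\mathrm{Reg}^\star(T)\ge c\sqrt{\Gamma kT}$ for all $T\ge\Gamma k$.*

*(b) For each problem in the class and each $\alpha>0$, only $O(\log\log T)$ intervals $[2^i,2^{i+1})$ below $T$ contain a horizon $t$ with $\mathrm{Reg}(t)\ge\alpha\sqrt{\Gamma kt\log t}$. For a universal $\alpha>0$, some problem has $\Omega(\log\log T)$ such intervals, even with $\mathrm{Reg}^\star$ in place of $\mathrm{Reg}$.*

*Proof.* Theorem 1 with $2^{-j}\asymp T^{-1/2}$, followed by the triangle inequality in $\ell^2$, gives
$$\sum_{t\le T}\mathrm{Reg}(t)^2/t^2\le(2+o(1))\Gamma k\log T.\tag{10}$$
This proves the first claim of (a). The second follows from Theorem 2, because $\min\{t,\sqrt{\lambda t}\}$ has budget $2\lambda$.

If the $i$th interval is as in (b), the next interval contributes at least $c\alpha^2\Gamma ki$ to (10). Hence, for large $s$, only $O(\alpha^{-2})$ such indices lie in $[s,2s]$. This gives the upper bound in (b).

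For the example, keep $\gamma$, $\sigma$ and the tournaments from the last proof. Take $m_n=k2^n$, $b_n-b_{n-1}=2^n+1$ and $\delta_n=2^{-b_n}/3$. The ratio is again at most $\Gamma$. For large $n$, the horizon $T_n=\lceil\sigma^2m_n/\delta_n^2\rceil$ satisfies $\log T_n\asymp2^n$ and $\mathrm{Reg}^\star(T_n)\ge c\sqrt{\Gamma m_nT_n}$. ∎

With lexicographic comparisons, a policy that queries the posterior median can learn a constant factor faster than TS. Random tournaments remove this advantage and give the sharp constant.

**Theorem 3.** *For every $k$, $\Gamma>0$ and $\eta>0$, there is a $1$-Lipschitz problem on $[0,1]^k$ with Gaussian noise, and there are integers $T_n\to\infty$ and $j_n$, such that (3) holds at horizon $T_n$ for the cubes of side $2^{-j_n}$, and*
$$(1-\eta)\,U(T_n,j_n)\le\mathrm{Reg}^\star(T_n)\le\mathrm{Reg}(T_n)\le U(T_n,j_n).$$

*Proof.* Fix a small $\gamma$, and define $\sigma$ by $\Gamma=2(1+\gamma)^4\sigma^2/\gamma^2$. Set
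$$h_n=(n+n_0)!,\quad m_n=kh_n,\quad b_n=b_{n-1}+h_n+n,\quad\delta_n=2^{-b_n}/3,\quad j_n=b_n+n.$$
Here $n_0\ge3$ is large enough that $\delta_1^2\le\gamma\sigma^2$. Cubes of side $2^{-j_n}$ record exactly the first $n$ blocks. As $n\to\infty$, $kj_n/m_n\to1$ and $2^{-j_n}=o(\delta_n)$. Write $m=m_n$, $\delta=\delta_n$, and
$$T=T_n=\Big\lfloor\frac{2(1-\gamma)\sigma^2m\log2}{\gamma^2\delta^2}\Big\rfloor.$$

*The tournaments.* Choose $\chi_n$ so that its average over every product of two sets of size $m^2$ is at most $4/\sqrt m$ in absolute value. By Hoeffding's inequality, a random tournament fails this with probability at most $2^{2m^3}\cdot2e^{-8m^3}<1$.

A law whose atoms are at most $m^{-3}$ is a mixture of uniform laws on sets of size $m^2$. For $Z$ with such a law, fewer than $2m^2$ vertices $x$ can therefore have $|\mathbb E\chi_n(x,Z)|>4/\sqrt m$. So independent samples $X,Y,Z$ from this law satisfy
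$$\mathbb E(\chi_n(X,Y)-\chi_n(X,Z))^2\ge2(1-m^{-3})-36/m.\tag{11}$$

*The regret.* We use a change of measure in the style of Arimoto's strong converse [14]. Fix a policy, a guess of $J_n$ made after $T$ rounds, and the values of all other blocks.

Call $t$ a *$v$-round* if block $n$ of $\bar A_t$ equals $v$. Put $N=\lceil\sigma^2/\delta^2\rceil$. Let $E_v$ be the event that the guess is $v$ or that at least $N$ of the first $T$ rounds are $v$-rounds.

Define a reference environment by replacing $\ell(a,\Theta)$ with $\delta$ whenever $a$ agrees with $\Theta$ before block $n$. Its law $Q$ does not depend on $J_n$, and $\sum_vQ(E_v)\le1+T/N=O(m)$.

Let $P_v$ be the law obtained by following the true environment with $J_n=v$ through the $N$th $v$-round, and the reference environment afterwards. This switch does not change the probability of $E_v$. The means under $P_v$ and $Q$ differ by at most $\delta$ in $v$-rounds and by at most $\gamma\delta$ in other rounds. Their squared differences thus sum to at most $\Sigma=T\gamma^2\delta^2+N\delta^2$.

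The Gaussian exponential martingale gives $\mathbb E_Q(dP_v/dQ)^{1+\gamma}\le e^{\gamma(1+\gamma)\Sigma/(2\sigma^2)}$. By Hölder's inequality,
$$P_v(E_v)\le\big(Q(E_v)e^{(1+\gamma)\Sigma/(2\sigma^2)}\big)^{\gamma/(1+\gamma)}\le\big(e^2\,2^{(1-\gamma^2)m}Q(E_v)\big)^{\gamma/(1+\gamma)}.$$
Averaging over $v$ with Jensen's inequality yields, uniformly over policies and guesses,
$$\mathbb P(E_{J_n})\le e^{-\Omega(m)}.\tag{12}$$
Every round that is not a $J_n$-round costs at least $(1-\gamma)\delta$, and $N=o(T)$. Hence
$$\mathrm{Reg}^\star(T)\ge(1-\gamma-o(1))\delta T,\qquad\text{while}\qquad U(T,j_n)=\Big(\frac{(1+\gamma)^2}{\sqrt{1-\gamma}}+o(1)\Big)\delta T.$$
This gives the lower bound for small $\gamma$ and large $n$.

*The ratio.* Run TS, and choose $t$ uniformly from $\{1,\dots,T\}$. Let $\zeta_t$ be the posterior probability that two independent samples differ before block $n$. Part 3 of Proposition 3 gives $\mathbb E\zeta_t\to0$. Applying (12) to the posterior mode at time $t$ shows that the largest posterior atom of $J_n$ has expectation $e^{-\Omega(m)}$.

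Thus, outside an event of probability $o(1)$, we have $\zeta_t=o(1)$ and all these atoms are at most $m^{-3}$. In that case, three posterior samples share the earlier blocks and differ pairwise in block $n$ with probability $1-o(1)$. In the notation of Proposition 3, (11) gives $V\ge(1-o(1))\gamma^2\delta^2$.

Inequality (9) also gives $\mathbb E[\delta_{n(X,Z)}^2;X\ne Z]\le3V/(2\gamma^2)$. We split $\mathbb E|G(X,Z)|$ according to whether the cells differ before block $n$, and apply Cauchy–Schwarz:
$$|\tilde r_t|\le(1+\gamma)\Big(\delta+\gamma^{-1}\sqrt{3\zeta_tV/2}\Big)\le(1+o(1))\frac{1+\gamma}\gamma\sqrt V.$$
By (8), $\tilde\Gamma_t\le(2+o(1))(1+\gamma)^2\nu^2/\gamma^2\le\Gamma/(1+\gamma)+o(1)$. On the exceptional event, part 2 of Proposition 3 bounds the ratio independently of $n$. So (3), and therefore (4), holds for large $n$. Discard the earlier terms of the sequence. ∎

## V. Application to linear bandit problems

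Let $\mathcal A$ and $\mathcal O$ lie in the Euclidean unit ball of $\mathbb R^d$, let $f(a,\theta)=\langle a,\theta\rangle$, and let the noise be standard Gaussian. All norms in this section are Euclidean. Say that $\mathcal A$ has *covering exponent at most $k$* if its covering numbers satisfy $\log\mathcal N(\mathcal A,\varepsilon)\le k\log(e/\varepsilon)$ for $0<\varepsilon\le1$.

The trace argument of [3], [4] gives $\tilde\Gamma_t\le4d$ for every partition. Indeed, if $p_x$ are the posterior cell masses, the matrix with entries
$$\sqrt{p_xp_z}\,\langle\mathbb E_t\phi_t(x),\mathbb E_t[\Theta\mid W=z]-\mathbb E_t\Theta\rangle$$
has rank at most $d$ and trace $\tilde r_t$. By (1), its squared Frobenius norm is at most $4\tilde I_t$. Thus [1] gives regret $O(\sqrt{dkT\log T})$.

We also use [7, Theorem 1]. It provides, for every such action set and every $T$, a policy whose expected regret is at most $288d\sqrt T$ for each $\theta$ in the unit ball.

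**Theorem 4.** *Let $d\ge3$, $k\ge\log d$, $0<\alpha\le1\le\beta$, and let $g$ be $1$-regular.*

*(a) If a linear problem with covering exponent at most $k$ has $\mathrm{Reg}^\star\ge\alpha g$, then $g$ has budget $C_\alpha dk$, and $g(T)\le C_\alpha d\sqrt T$ for $T\ge1$.*

*(b) If $g$ has budget $\beta dk$, and $g(T)\le\beta d\sqrt T$ for $T\ge1$, then some linear problem with covering exponent at most $Ck$ satisfies*
$$c\beta^{-2}g(T)\le\mathrm{Reg}^\star(T)\le\mathrm{Reg}(T)\le Cg(T)\qquad\text{for all }T.$$

The construction needs small codebooks that resist adaptive measurements. We obtain them by combining soft covering [15] with a coordinatewise information bound of the kind used in adaptive sensing [16].

**Proposition 4.** *Let $(D,K)=(1,2)$, or let $D\ge2$ and $D^6\le K\le e^{D/16}$. There is a set $\mathcal C$ of $K$ unit vectors in $\mathbb R^D$, at mutual distances at least $1$, with the following property. Let $J$ be uniform on $\mathcal C$. A learner adaptively chooses finitely many vectors $y_t$, with $\sum_t\|y_t\|^2\le D\log(K)/32$ almost surely, and observes $\langle y_t,J\rangle$ in standard Gaussian noise. Then its guess of $J$ is wrong with probability at least $1/3$.*

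*Proof.* In the first case, take $\mathcal C=\{\pm1\}$. By Pinsker's inequality, the two transcript laws are within total variation $\sqrt{\log(2)/32}<1/3$, which suffices.

In the second case, $D>600$ and $\log K>38$. Draw $K$ independent uniform points of the cube $\{\pm D^{-1/2}\}^D$. The probability that two have inner product above $1/2$ is at most $\binom K2e^{-D/8}<1/2$.

The sets $\{q>0\}$, with $q$ a polynomial of degree at most two, have VC dimension at most $D^2$. By the Sauer–Shelah lemma, they cut out at most $e^{D^3}$ subsets of the cube. By Hoeffding's inequality, their empirical and uniform measures all differ by at most $K^{-1/4}$, except with probability $2e^{D^3-2\sqrt K}<1/2$. Fix a sample $\mathcal C$ with both properties.

Let $U$ be uniform on the whole cube, and let $Q$ be the law of the transcript $H$ when the unknown vector is $U$. The coordinates of $U$ are independent. Comparing, for each $i$, with the environment in which $U_i$ is set to zero gives
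$$\mathrm I(U;H)\le\sum_i\mathrm I(U_i;H\mid U_{-i})\le\sum_i\frac{\mathbb E\sum_ty_{t,i}^2}{2D}\le\frac{\log K}{64}.$$
Let $\Lambda_H(v)$ be the likelihood ratio of the transcript under $v$ against $Q$, and put $s=K^{1/8}$. The negative part of $\log\Lambda_H(U)$ has mean at most $1$. Markov's inequality therefore gives
$$\mathbb P(\Lambda_H(U)>s)\le1/8+8/\log K<0.34.$$

For each transcript, $\log\Lambda_H$ is quadratic in $v$. Integrating over its level sets shows that the averages of $\min\{\Lambda_H,s\}$ over $\mathcal C$ and over the cube differ by at most $sK^{-1/4}$. The error probability of a guess $\hat J$ is thus
$$\mathbb E_Q\frac1K\sum_{v\in\mathcal C\setminus\{\hat J\}}\Lambda_H(v)\ge\mathbb P(\Lambda_H(U)\le s)-sK^{-1/4}-\frac sK\ge\frac13.\qquad∎$$

Now take any positive sequences with $\Delta_1\le1$, $\Delta_{n+1}\le\Delta_n/64$ and $1\le u_n\le d^2$. Choose pairs $(D_n,K_n)$ allowed by Proposition 4 such that
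$$D_n\le d-2,\qquad D_n\log K_n\asymp u_n,\qquad\log K_n\le C(u_n/d+\log d).\tag{13}$$
If $u_n$ is below a large universal constant, $(1,2)$ works. Otherwise take $D_n=\min\{d-2,\lceil u_n/\log u_n\rceil\}$, so that $\frac12\log D_n\le u_n/D_n\le2D_n$. Then take for $K_n$ the integer in $[D_n^6,e^{D_n/16}]$ closest to $e^{u_n/D_n}$.

Embed these codebooks in $\mathbb R^{d-2}$, and let $\Pi_n$ be the orthogonal projection onto the span of the $n$th. Draw independent uniform codewords $J_n$. With $\rho_n=\sqrt{\Delta_n}/2$, set
$$Z=\sum_n\rho_nJ_n,\qquad\Theta=\tfrac13(2Z,-1,-\|Z\|^2),\qquad\Phi(x)=\tfrac12(x,\|x\|^2,1).$$
Since $\sum_{i>n}\rho_i\le\rho_n/7$, the vector $Z$ lies in the unit ball and determines all the $J_n$.

Let $\mathcal A=\Phi(\mathcal X)$, where $\mathcal X$ is any compact subset of the unit ball that contains the support of $Z$. The map $\Phi$ is $2$-Lipschitz on that ball, all actions and parameters have norm at most one, and
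$$\langle\Phi(x),\Theta\rangle=-\|x-Z\|^2/6.$$
As in [6], the quadratic loss makes informative actions costly.

**Proposition 5.** *With $g_n(T)=\min\{T\Delta_n,u_n/\Delta_n\}$, this problem satisfies*
$$c\max_ng_n(T)\le\mathrm{Reg}^\star(T)\le\mathrm{Reg}(T)\le C\sum_ng_n(T).$$

*Proof.* For the lower bound, reveal all codewords except $J_n$, and put $z_0=Z-\rho_nJ_n$. After a known term is subtracted, the reward of $\Phi(x_t)$ is a measurement of $J_n$ with $y_t=\rho_n\Pi_n(x_t-z_0)/3$.

Suppose that $T\le2D_n\log(K_n)/\Delta_n^2$. Let $F$ be the event that $\sum_{t\le T}\|x_t-Z\|^2<T\rho_n^2/4$. On $F$, the triangle inequality gives
$$\sum_{t\le T}\|y_t\|^2\le\frac{\rho_n^2}9\Big(\frac32\rho_n\sqrt T\Big)^2=\frac{T\Delta_n^2}{64}\le\frac{D_n\log K_n}{32}.$$
On $F$, the average of the $x_t$ is also at distance less than $\rho_n/2$ from $Z$, so nearest-codeword decoding recovers $J_n$.

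Apply Proposition 4 to the learner that simulates the policy and stops before exceeding the energy limit. This gives $\mathbb P(F)\le2/3$, so the regret is at least $T\Delta_n/288$. The restriction on $T$ allows $T=1$, and regret is nondecreasing. Together with (13), this proves the lower bound for all $T$.

For the upper bound, we verify (6) with $\kappa=c\Delta_n^2/D_n$. Fix a law under which $J_{<n}$ is constant. Write $\mathcal V$ for the left side of (6), and put $\omega=\mathbb P(J_n'\ne J_n)$. Let $X$ be an independent copy of $Z$, and let $Y=\mathbb E[Z\mid J_n]$. Then
$$\mathbb E[\|X-Z\|^2\mid X,J_n]=\|X\|^2-2\langle X,Y\rangle+\mathbb E[\|Z\|^2\mid J_n].$$
Split $X$ into its mean and its centered part. The cross term in the variance vanishes on averaging over $X$. Since $\operatorname{Cov}X\succeq\operatorname{Cov}Y$,
$$36\mathcal V\ge4\operatorname{tr}(\operatorname{Cov}X\operatorname{Cov}Y)\ge4\operatorname{tr}\big((\operatorname{Cov}Y)^2\big)\ge\frac4{D_n}\big(\operatorname{tr}\operatorname{Cov}(\Pi_nY)\big)^2.$$
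Different codewords give values of $\Pi_nY$ at distance at least $5\rho_n/7$. The last trace is therefore at least $\rho_n^2\omega/4$. This proves (6) when $\omega\ge1/2$.

If $\omega<1/2$, some codeword $v$ has mass $p>1/2$, and $1-p\ge\omega/2$. Suppose that the $n$th codeword of $X$ is $v$. Then $\|X-Z\|^2$ is at most $4\rho_n^2/49$ when $J_n=v$, and at least $25\rho_n^2/49$ otherwise. Thus $36\mathcal V\ge p^2(1-p)(3/7)^2\rho_n^4$, which again gives (6).

By Proposition 2 and (13), $\sum_te_{t,n}\le Cu_n/\Delta_n^2$. A sample that first errs in position $n$ costs at most $(16\rho_n/7)^2/6\le\Delta_n$. Summing over $n$ completes the proof. ∎

*Proof of Theorem 4.* For (a), the bound $C_\alpha d\sqrt T$ follows from [7]. The budget follows as in Theorem 2(a), using $\Gamma=4d$ and the cells of a minimal $\varepsilon/2$-net with $\varepsilon=\alpha g(T)/(2T)$.

For (b), take the sequences of Proposition 1, and replace $u_n$ by $\max\{1,u_n/\beta^2\}\le d^2$. This decreases each $g_n$ by a factor of at most $\beta^2$. Let $\mathcal X$ be the support of $Z$. Proposition 5 gives the regret bounds.

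Given $\varepsilon\le1$, let $n$ be the last index with $\Delta_n>\varepsilon^2/9$, so that $n\le C\log(e/\varepsilon)$. Fixing $J_1,\dots,J_n$ confines $\Phi(Z)$ to a set of diameter at most $3\sqrt{\Delta_{n+1}}\le\varepsilon$. By (13) and Proposition 1,
$$\log\mathcal N(\mathcal A,\varepsilon)\le\sum_{i\le n}\log K_i\le C\big(k\log(e/\Delta_n)+n\log d\big)\le Ck\log(e/\varepsilon).\qquad∎$$

The next corollary shows that a low-dimensional action set does not remove the dependence on $d$, even asymptotically under a fixed prior.

**Corollary 2.** *Let $d\ge3$.*

*(a) For $\log d\le k\le d$, some linear problem with covering exponent at most $Ck$ has $\mathrm{Reg}^\star(T)\asymp\mathrm{Reg}(T)\asymp\min\{T,\sqrt{dkT}\}$ for all $T$.*

*(b) For every $\eta>0$, some linear problem whose action set is a curve of length at most $\eta$ has $\mathrm{Reg}^\star(T)\ge cd\sqrt T$ for infinitely many $T$.*

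*Proof.* Part (a) is Theorem 4(b) with $\beta=2$.

For (b), take $u_n=d^2$, so that $K_n=K$ is constant. Choose the $\Delta_n$ small enough that $\sum_nK^n\rho_n\le\eta/4$. Join each possible partial sum of $Z$ to its $K$ extensions by segments. Depth-first traversals of the resulting finite trees are curves in the unit ball of length at most $\eta/2$. By the Arzelà–Ascoli theorem, a limiting curve $\mathcal X$ of length at most $\eta/2$ contains the support of $Z$. Its image under $\Phi$ has length at most $\eta$. Apply Proposition 5 at $T=\lceil d^2/\Delta_n^2\rceil$. ∎

The entropy integral $\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\varepsilon)}\,d\varepsilon$ of this curve is $O(\eta)$. A regret bound of order $\sqrt{dT}$ times that integral, which [8] states under its assumption on the reward process, therefore fails for general linear bandits.

## VI. Conclusion

In this paper, we showed that the covering bound of [1] cannot be improved by any constant factor, although no fixed problem attains its order on more than $O(\log\log T)$ time scales. The integral constraint (5) describes the regular regret curves that one problem can produce, and TS is optimal up to constants on the examples that realize them. Our constructions use Gaussian noise, and the linear characterization assumes $k\ge\log d$. It remains open to characterize the linear regret curves for smaller $k$, and for the bounded rewards considered in [1, Proposition 3].
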